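# MARS-M Revisited: When the Momentum Error Sums Itself

Claude

*Autonomous unpublished manuscript*

**Abstract.** MARS-M feeds a variance-reduced momentum into the matrix optimizer Muon. Liu, Yuan and Gu (2025) proved an explicit $\tilde{\mathcal O}(T^{-1/3})$ bound for it, with a negative term that rewards scaling the gradient correction. We give a short, self-contained proof of that theorem, including its constants and its negative term. The proof uses no Lyapunov function, unrolls no recursion, and needs no decay estimate for the error at individual steps. The mean squared momentum error contracts by $\beta^2$ per step. One factor of $\beta$ absorbs the decay of the step size, and the other makes the error telescope. The resulting bound is also stronger: it controls the nuclear norm, drops two of the four positive terms, and doubles the negative one.

## 1 Introduction

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of its momentum. STORM (Cutkosky and Orabona, 2019) makes momentum more accurate by adding a gradient correction, and MARS (Yuan et al., 2025) scales this correction by a coefficient $\gamma_t$. Liu et al. (2025) joined the two ideas in MARS-M and established a rate of $\tilde{\mathcal O}(T^{-1/3})$ under a decaying step size.

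Their proof inserts three lemmas, one imported from the analysis of MARS, into a Lyapunov function with a tuned, time-varying parameter. It extracts one averaged bound for the momentum and another for the squared momentum error, and then recombines them. Such a coupling is natural for STORM, where the error affects the step length and the step length affects the error. A Muon step, however, has a length that is bounded in advance. This suggests a question:

> *Can the full MARS-M guarantee be obtained by summing the momentum error on its own?*

We show that it can. Our contributions are as follows.

- We bound the accumulated momentum error by one telescoping sum and the Cauchy–Schwarz inequality. The negative term enters through an identity and needs no estimate of its own.
- Inserting this bound into the usual descent inequality gives a guarantee for every horizon and every sequence $\gamma_t$.
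- We deduce Theorem 4.3 of Liu et al. (2025), in a sharper form, by one application of the AM–GM inequality. This step produces exactly their constants $G$ and $B$.

**Notation.** Matrices lie in $\mathbb R^{m\times n}$ with $m\ge n$. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The Frobenius and nuclear norms satisfy $\|\cdot\|_F\le\|\cdot\|_*\le\sqrt n\,\|\cdot\|_F$. The samples $\xi_1,\xi_2,\dots$ are i.i.d., and $\mathbb E_t$ denotes expectation given $\xi_1,\dots,\xi_t$.

## 2 Related Work

**Variance-reduced Muon.** For the unscaled correction $\gamma_t=1$ and decaying steps, the rate $\tilde{\mathcal O}(T^{-1/3})$ was also proved by Chang et al. (2025) and Qian et al. (2025). Chayti and Jaggi (2026) allow a constant $\gamma$, with a step size fixed by the horizon. These results do not include the negative term of Liu et al. (2025). That term, and its interpretation as the gain from a control variate, are due to Yuan et al. (2025).

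**Controlling the momentum error.** Decaying schedules are usually handled in one of three ways.

1. *A potential* couples the error to the objective (Cutkosky and Orabona, 2019; He et al., 2025; Liu et al., 2025). Its weights must be tuned against the descent inequality.
2. *Unrolling* expresses the error through products of momentum coefficients. Qian et al. (2025) use two technical lemmas to sum these products.
3. *Induction* bounds the mean squared error by $K\eta_t$, as in stochastic Frank–Wolfe (Zhang et al., 2020). This gives the rate quickly, but not the theorem considered here. It discards the negative term, and its base case makes the coefficient of $\log T$ grow with the offset $s$ of the schedule.

With constant parameters, one can simply sum the error recursion, as Jiang et al. (2024) do for sign-based updates. That argument is the closest to ours. We show that one extra line, inequality (12), carries it over to the decaying schedule with the negative term intact.

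Our two one-step estimates are standard, and we reprove both. The variance bound (11) comes from Cutkosky and Orabona (2019). The descent bound (14) is the matrix form of an inequality of Cutkosky and Mehta (2020); see also Kovalev (2025). A weight of order $\eta_t^{-1/2}$ on the squared error already appears in the potential of Liu et al. (2025).

## 3 Preliminaries

The goal is to minimize $F(\mathbf X)=\mathbb E f(\mathbf X,\xi)$ from a fixed starting point $\mathbf X_1$. We suppose that $F_*=\inf F$ is finite and that $\mathbb E\nabla f(\mathbf X,\xi)=\nabla F(\mathbf X)$.

### 3.1 Muon

Given a momentum with compact singular value decomposition $\mathbf M_t=\mathbf U_t\boldsymbol\Sigma_t\mathbf V_t^\top$, Muon sets

$$\mathbf O_t=\mathbf U_t\mathbf V_t^\top,\qquad \mathbf X_{t+1}=\mathbf X_t-\eta_t\mathbf O_t. \tag{1}$$

We use only that $\langle\mathbf M_t,\mathbf O_t\rangle=\|\mathbf M_t\|_*$ and $\|\mathbf O_t\|_F\le\sqrt n$.

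### 3.2 MARS

Let $\boldsymbol\Delta_t=\nabla f(\mathbf X_{t+1},\xi_{t+1})-\nabla f(\mathbf X_t,\xi_{t+1})$. The MARS momentum starts from $\mathbf M_1=\nabla f(\mathbf X_1,\xi_1)$ and follows

$$\mathbf M_{t+1}=\beta_{t+1}\mathbf M_t+(1-\beta_{t+1})\nabla f(\mathbf X_{t+1},\xi_{t+1})+\gamma_{t+1}\beta_{t+1}\boldsymbol\Delta_t. \tag{2}$$

The choice $\gamma_{t+1}=1$ gives STORM.

## 4 Method

### 4.1 MARS-M

We study the iteration (1)–(2), which is the one analyzed by Liu et al. (2025). Their theorem sets the weight decay to zero. Their proof uses the exact polar factor, absorbs a constant scale into $\eta_t$, starts from $\mathbf M_1$ as above, and works with the unclipped momentum. Their pseudocode also clips, but Appendix B shows that the bound can fail when clipping is active.

### 4.2 The Gain from Scaling

Define the momentum error $\mathbf E_t=\mathbf M_t-\nabla F(\mathbf X_t)$, its mean square $e_t=\mathbb E\|\mathbf E_t\|_F^2$, and the noise $\mathbf N_t=\nabla f(\mathbf X_t,\xi_t)-\nabla F(\mathbf X_t)$. Abbreviate $\beta=\beta_{t+1}$ and $c=\beta(1-\gamma_{t+1})$. Since $\mathbb E_t\boldsymbol\Delta_t=\nabla F(\mathbf X_{t+1})-\nabla F(\mathbf X_t)$, the update (2) reads

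$$\mathbf E_{t+1}=\mathbf S_{t+1}-c\,\boldsymbol\Delta_t,\qquad 
\mathbf S_{t+1}:=\beta\mathbf E_t+(1-\beta)\mathbf N_{t+1}+\beta(\boldsymbol\Delta_t-\mathbb E_t\boldsymbol\Delta_t). \tag{3}$$

Thus $\mathbf S_{t+1}$ is the error that a STORM step would produce. The negative term of Liu et al. is built from

$$\tilde M_{t+1}=\big(A^2-(c-A)^2\big)\,\mathbb E\|\boldsymbol\Delta_t\|_F^2,\qquad
A=\frac{\mathbb E\langle\boldsymbol\Delta_t,\beta\mathbf E_t+(1-\beta)\mathbf N_{t+1}\rangle+\beta\operatorname{tr}\operatorname{Var}(\boldsymbol\Delta_t)}{\mathbb E\|\boldsymbol\Delta_t\|_F^2}.$$

We set $A=0$ if the denominator vanishes. The variance is taken over the fresh sample, so $\operatorname{tr}\operatorname{Var}(\boldsymbol\Delta_t)=\mathbb E\|\boldsymbol\Delta_t-\mathbb E_t\boldsymbol\Delta_t\|_F^2$. Liu et al. leave this conditioning implicit, and Appendix B covers the other readings.

By (3), the numerator of $A$ is $\mathbb E\langle\boldsymbol\Delta_t,\mathbf S_{t+1}\rangle$. Hence

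$$\tilde M_{t+1}=2c\,\mathbb E\langle\boldsymbol\Delta_t,\mathbf S_{t+1}\rangle-c^2\,\mathbb E\|\boldsymbol\Delta_t\|_F^2=\mathbb E\|\mathbf S_{t+1}\|_F^2-e_{t+1}. \tag{4}$$

Liu et al. choose $\gamma_{t+1}$ so that $c=A$, which makes $\tilde M_{t+1}\ge0$.

### 4.3 Convergence Analysis

We keep the two assumptions of Liu et al. (2025).

**Assumption 4.1 (Bounded Variance).** For all $\mathbf X$, we have $\mathbb E\|\nabla f(\mathbf X,\xi)-\nabla F(\mathbf X)\|_F^2\le\sigma^2$.

**Assumption 4.2 ($L$-Smoothness).** For all $\mathbf X,\mathbf Y,\xi$, we have $\|\nabla f(\mathbf X,\xi)-\nabla f(\mathbf Y,\xi)\|_F\le L\|\mathbf X-\mathbf Y\|_F$.

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold, and let $s\ge2$. Run (1)–(2) with $\eta_t=(s+t)^{-2/3}$, $\beta_{t+1}=1-2\eta_t$ and any real numbers $\gamma_t$. For $T\ge1$, put*

$$\ell=\log(s+T),\qquad V=8\sigma^2+2L^2n,\qquad R=\sum_{t=1}^T\frac{\tilde M_{t+1}}{\sqrt{\eta_t}},\qquad Q=s^{1/3}\sigma^2+V\ell-R.$$

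*Then $Q\ge0$ and*

$$\sum_{t=1}^T\eta_t\,\mathbb E\|\nabla F(\mathbf X_t)\|_*\le F(\mathbf X_1)-F_*+\frac{3Ln}{2s^{1/3}}+\sqrt{2n\ell Q}. \tag{5}$$

*In particular, for $T\ge s$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\mathbf X_t)\|_*\le\frac{1}{T^{1/3}}\Big(2G+2B\ell-\frac{\sqrt2}{2L}R\Big), \tag{6}$$

*where*

$$G=F(\mathbf X_1)-F_*+\frac{\sqrt2\,s^{1/3}\sigma^2}{4L}+\frac{3Ln}{2s^{1/3}},\qquad B=\frac{2\sqrt2\,\sigma^2}{L}+\frac{3\sqrt2\,Ln}{2}. \tag{7}$$

The proof is in Appendix A. With the same schedule and the same constants (7), the theorem of Liu et al. (2025) states that, for $T\ge s$,

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\mathbf X_t)\|_F\le\frac{1}{T^{1/3}}\Big(2\sqrt{2LG}+2\sqrt{2LB\ell}+2G+2B\ell-\frac{\sqrt2}{4L}R\Big). \tag{8}$$

In their setting $R\ge0$. Since $\|\cdot\|_F\le\|\cdot\|_*$, **inequality (6) implies (8) term by term.** The same holds for every other choice of $\gamma_t$ with $R\ge0$, including $\gamma_t=1$, for which $R=0$.

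## 5 Conclusion

Because Muon's steps have bounded length, the momentum error of MARS-M can be summed without reference to objective values. This removes the Lyapunov function, its tuned parameter, and the separate estimate of $\|\mathbf M_t\|_F$. It also shows that the square-root terms in (8) are unnecessary, and that the dependence on $\sigma^2/L$ comes only from linearizing the square root in (5).

## Appendix A. Proof of Theorem 4.3

Since $\|\mathbf X_{t+1}-\mathbf X_t\|_F\le\sqrt n\,\eta_t$, each iterate is bounded and all expectations below are finite. Set $\eta_0=s^{-2/3}$. Comparison with integrals gives

$$\sum_{t=1}^T\eta_t^{3/2}\le\sum_{t=1}^T\eta_{t-1}^{3/2}\le\log\frac{s+T-1}{s-1}\le\ell,\qquad \sum_{t\ge1}\eta_t^2\le\frac{3}{s^{1/3}}. \tag{9}$$

**Lemma A.1.** *In the setting of Theorem 4.3, $Q\ge0$ and*

$$\sum_{t=1}^T2\eta_t\sqrt{e_t}\le\sqrt{2\ell Q}. \tag{10}$$

*Proof.* Write $\beta=\beta_{t+1}$, which lies in $(0,1)$ because $s+t\ge3$. The last two terms of $\mathbf S_{t+1}$ in (3) have zero mean under $\mathbb E_t$, so they are orthogonal to $\mathbf E_t$ in expectation. Centering does not increase a second moment, and $\|\boldsymbol\Delta_t\|_F\le L\sqrt n\,\eta_t$. Hence (4) gives

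$$
\begin{aligned}
e_{t+1}+\tilde M_{t+1}=\mathbb E\|\mathbf S_{t+1}\|_F^2
&\le\beta^2e_t+2(2\eta_t)^2\sigma^2+2\,\mathbb E\|\boldsymbol\Delta_t-\mathbb E_t\boldsymbol\Delta_t\|_F^2\\
&\le\beta^2e_t+V\eta_t^2.
\end{aligned}\tag{11}
$$

The momentum forgets faster than the step size decays:

$$\beta\le1-\frac1{s+t}\le\Big(1-\frac1{s+t}\Big)^{1/3}=\sqrt{\frac{\eta_t}{\eta_{t-1}}}. \tag{12}$$

Divide (11) by $\sqrt{\eta_t}$ and apply (12) to just one of the two factors $\beta$. With $y_t=e_t/\sqrt{\eta_{t-1}}$, this gives

$$y_{t+1}+\frac{\tilde M_{t+1}}{\sqrt{\eta_t}}\le(1-2\eta_t)\,y_t+V\eta_t^{3/2}.$$

Sum over $t\le T$. Since $y_1\le s^{1/3}\sigma^2$ and $y_{T+1}\ge0$, we obtain from (9) that

$$0\le\sum_{t=1}^T2\eta_ty_t\le s^{1/3}\sigma^2+V\ell-R=Q. \tag{13}$$

By Cauchy–Schwarz, $\eta_t\le\eta_{t-1}$ and (9),

$$\Big(\sum_{t=1}^T2\eta_t\sqrt{e_t}\Big)^2\le\Big(\sum_{t=1}^T2\eta_t\sqrt{\eta_{t-1}}\Big)\Big(\sum_{t=1}^T2\eta_ty_t\Big)\le2\ell Q.\qquad\blacksquare$$

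*Proof of Theorem 4.3.* By the two properties of $\mathbf O_t$ and the triangle inequality,

$$\langle\nabla F(\mathbf X_t),\mathbf O_t\rangle=\|\mathbf M_t\|_*-\langle\mathbf E_t,\mathbf O_t\rangle\ge\|\nabla F(\mathbf X_t)\|_*-2\sqrt n\,\|\mathbf E_t\|_F.$$

The function $F$ is $L$-smooth, being an average of $L$-smooth functions. Therefore

$$\eta_t\|\nabla F(\mathbf X_t)\|_*\le F(\mathbf X_t)-F(\mathbf X_{t+1})+\frac{Ln}2\eta_t^2+2\sqrt n\,\eta_t\|\mathbf E_t\|_F. \tag{14}$$

Sum over $t\le T$ and take expectations. As $\mathbb E\|\mathbf E_t\|_F\le\sqrt{e_t}$, the bounds (9) and (10) give (5).

By AM–GM,

$$\sqrt{2n\ell Q}\le\sqrt2\,Ln\ell+\frac{\sqrt2}{4L}Q=\frac{\sqrt2\,s^{1/3}\sigma^2}{4L}+B\ell-\frac{\sqrt2}{4L}R.$$

So the right side of (5) is at most $G+B\ell-\frac{\sqrt2}{4L}R$. If $T\ge s$, then $\eta_t\ge(2T)^{-2/3}\ge\frac12T^{-2/3}$ for all $t\le T$, and (6) follows. $\blacksquare$

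## Appendix B. Remarks on the Statement

The proof above does not use this appendix. Its purpose is to show that the conventions of Section 4 lose nothing from the original theorem.

**Other readings of $\tilde M_{t+1}$.** Take the choice $c=A$ of Liu et al. Suppose first that every expectation defining $A$ and $\tilde M_{t+1}$ is read as $\mathbb E_t$. Then (4) holds conditionally, and $\tilde M_{t+1}\ge0$ keeps $e_{t+1}$ finite. The proof applies unchanged with $\mathbb E\tilde M_{t+1}$ in place of $\tilde M_{t+1}$.

Suppose instead that $\operatorname{Var}(\boldsymbol\Delta_t)$ is read as the unconditional variance. Call the resulting gain $\tilde M'_{t+1}$, and keep $\tilde M_{t+1}$ for the quantity in (4). Put $d=\mathbb E\|\mathbb E_t\boldsymbol\Delta_t\|_F^2$. The trace of the variance grows by an amount in $[0,d]$, and $\tilde M'_{t+1}=c^2\,\mathbb E\|\boldsymbol\Delta_t\|_F^2\ge c^2d$. Hence

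$$\tilde M'_{t+1}-\tilde M_{t+1}\le2|c|d\le\tfrac12c^2d+2d\le\tfrac12\tilde M'_{t+1}+2d.$$

The last step of (11) has $2d$ to spare, because $\mathbb E\|\boldsymbol\Delta_t-\mathbb E_t\boldsymbol\Delta_t\|_F^2=\mathbb E\|\boldsymbol\Delta_t\|_F^2-d$. Thus $e_{t+1}+\frac12\tilde M'_{t+1}\le\beta^2e_t+V\eta_t^2$, and (6) holds with $\frac12\tilde M'_{t+1}$ in place of $\tilde M_{t+1}$. The negative term is then exactly that of (8), so (8) holds under this reading too.

**The scale factor.** Suppose the step is $a\eta_t\mathbf O_t$, for example with $a=0.2\sqrt m$. Apply Theorem 4.3 to the loss $f(a\,\cdot,\xi)/a$ and the iterates $\mathbf X_t/a$. The gradients are unchanged, $L$ becomes $aL$, and $F(\mathbf X_1)-F_*$ is divided by $a$.

**Clipping.** The pseudocode of MARS-M clips the corrected gradient $\nabla f(\mathbf X_{t+1},\xi_{t+1})+\gamma_{t+1}\frac{\beta}{1-\beta}\boldsymbol\Delta_t$ to norm at most one before averaging. Wang et al. (2026) observed that the proof of the MARS error recursion, which Liu et al. import, omits this operation. The following example shows that the clipped method need not converge under Assumptions 4.1 and 4.2.

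Take $m=n=1$, $X_1=1$ and $f(x,\xi)=F(x)+\xi x$, where $F'(x)=\max\{-1,\min\{x,1\}\}$. Let $\xi=398$ with probability $p=1/200$, and $\xi=-2$ otherwise. Then $\mathbb E\xi=0$, both assumptions hold, and $F$ is bounded below. The signs $\zeta_t=\operatorname{sign}\xi_t$ have mean $\mu=-0.99$ and variance at most $4p$. Define

$$Z_1=\zeta_1,\qquad Z_{t+1}=\beta_{t+1}Z_t+2\eta_t\zeta_{t+1}.$$

While the iterates stay in $[1,\infty)$, the correction vanishes and the clipped gradient equals $\zeta_t$. On the event that all $Z_t<0$, induction therefore gives $M_t=Z_t$ and $X_t\ge1$ for all $t$, whatever the $\gamma_t$.

The process $(Z_t-\mu)^2+16p\sum_{k\ge t}\eta_k^2$ is a nonnegative supermartingale, with initial mean at most $52p$ by (9). By the maximal inequality, it ever reaches $\mu^2$ with probability at most $52p/\mu^2<1/2$. If it never does, then all $Z_t<0$. Hence $\mathbb E|F'(X_t)|\ge1/2$ for every $t$, whereas (8) with $R\ge0$ would force the average of these quantities to zero.
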